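# A shift-free eigenvalue formula for strictly feasible nonconvex QCQP with one constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Adachi and Nakatsukasa reduced a quadratically constrained quadratic program (QCQP) with one constraint to an extremal eigenpair of a matrix pencil. Their reduction needs a shift that makes the Hessian of the Lagrangian positive definite. The shift has to be found separately, and it need not exist. We remove both the shift and the definiteness assumption. For every strictly feasible, bounded QCQP whose pencil is regular, the optimal multiplier is $\max\{0,\operatorname{Re}\lambda_k\}$, where $\lambda_k$ is the $k$th eigenvalue from the right. The index $k$ is given by the inertia of the constraint, together with the sign of one determinant if the constraint is a cone. Hard cases and unattained infima are included, and singular pencils are handled by direct preprocessing. We also show that, for hyperboloid constraints, the depth of this eigenvalue in the spectrum has the smallest possible order among formulations in which the pencil is rational in the data and the eigenvalue and multiplier determine each other rationally.

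**Keywords** QCQP · Generalized eigenvalue problem · Inertia · Argument principle

**Mathematics Subject Classification** 15A22 · 65K05 · 90C20 · 90C26

## 1 Introduction

We study the quadratically constrained quadratic program (QCQP) with one constraint,

$$
\begin{aligned}
&\underset{x\in\mathbb R^n}{\text{minimize}} && f(x):=x^\top Ax+2a^\top x,\\
&\text{subject to} && g(x):=x^\top Bx+2b^\top x+\beta\le 0,
\end{aligned}\tag{1}
$$

where $A$ and $B$ are real symmetric matrices, both possibly indefinite. The case $B\succ0$ is the trust-region subproblem (TRS). Throughout we write

$$
H(\lambda)=A+\lambda B,\qquad h(\lambda)=a+\lambda b,\qquad G=\begin{bmatrix}\beta&b^\top\\ b&B\end{bmatrix}.
$$

For TRS, a positive optimal Lagrange multiplier is the rightmost eigenvalue of an explicit pencil. This approach began with Gander, Golub and von Matt [5] and was developed in [1]. Adachi and Nakatsukasa [2] extended it to (1) using

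$$
M(\lambda)=\begin{bmatrix}\beta&b^\top&-h(\lambda)^\top\\ b&B&-H(\lambda)\\ -h(\lambda)&-H(\lambda)&O\end{bmatrix}.\tag{2}
$$

Their main result [2, Thms. 3–7] assumes that (1) is strictly feasible and that a *shift* $\hat\lambda\ge0$ with $H(\hat\lambda)\succ0$ is known. The multiplier is then obtained from an extremal eigenvalue of (2) in the variable $(\lambda-\hat\lambda)^{-1}$.

The shift limits this result in two ways. First, it must be found by a separate iteration such as [6], which is reported in [2, Sect. 4.2] to dominate the running time for sparse problems. Second, a bounded QCQP may have no shift. For such problems [2] gives a different procedure, based on the canonical form of $(A,B)$, with worst-case cost $O(n^4)$.

Other approaches also start from the set on which $H(\lambda)\succeq0$. Moré's algorithm [12] and the first-order methods [8,16,17] assume that $H(\lambda)$ is positive definite somewhere. The remaining cases are analyzed by Hsia, Lin and Sheu [7] and by Jiang, Li and Wu [9]. Nguyen and Nguyen [13] compute the semidefinite interval of an arbitrary pair, and then locate an interior multiplier by bisection.

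Our main result is that the multiplier can be identified without looking for this interval, because its position in the spectrum of (2) is known in advance. Order the finite eigenvalues by decreasing real part, and let $\nu(\cdot)$ count negative eigenvalues. Theorem 1 shows that if (1) is strictly feasible and bounded and $\det M(\lambda)\not\equiv0$, then

$$
\lambda_*=\max\{0,\operatorname{Re}\lambda_k\},\qquad k=\nu(B)+\nu(G)-\delta .
$$

The correction $\delta\in\{0,1\}$ is explicit, and vanishes unless the constraint is a cone. The pair $(A,B)$ need not be definite or simultaneously diagonalizable, and the infimum need not be attained. For TRS we recover $k=1$.

One may ask whether a better pencil would make the eigenvalue extremal, still without a shift. Our second result answers this for rational formulations. Let $g(x)=x^\top Jx-1$, where $J$ is diagonal with $\nu$ entries $-1$ and $n-\nu$ entries $1$, and put $s=\min\{\nu,n-\nu\}$. Our formula passes over at most $2s$ eigenvalues from the nearer end of the spectrum. Consider any pencil, of any size, whose entries are rational in the data and whose relevant eigenvalue is rationally equivalent to $\lambda_*$. Theorem 3 shows that it must pass over at least $\lfloor(s+1)/4\rfloor$ eigenvalues on an open set of instances.

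Two earlier results identify an object by its position in a spectrum. The definiteness interval of a definite pair is located by the inertia of $B$ (see e.g. [10]), and the local nonglobal minimizer of TRS is related to the second-rightmost eigenvalue [15]. To our knowledge, neither an index formula for (1) nor the lower bound has appeared before. The pencil (2) and the sign computation (10) below are taken from [2]. The new step in Theorem 1 is to turn that sign into an exact count of eigenvalues.

Section 2 collects known facts. Section 3 proves the formula and gives the resulting algorithm. Section 4 contains examples and a perturbation bound, and Sect. 5 proves the lower bound.

*Notation.* The range, null space and pseudoinverse of $X$ are $\mathcal R(X)$, $\mathcal N(X)$ and $X^\dagger$. A square pencil is *regular* if its determinant is not identically zero, and *singular* otherwise. The symbol $\chi(\cdot)$ equals $1$ if the enclosed statement holds and $0$ if not.

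## 2 Preliminaries: duality and the two pencils

We assume from now on that (1) is *strictly feasible*, that is, $g(x)<0$ for some $x$. Otherwise the feasible set is empty or an affine subspace, and the problem is elementary [2, Sect. 2.1].

### 2.1 Boundedness and the dual function

For $\lambda\ge0$, the dual function $d(\lambda)=\inf_x\{f(x)+\lambda g(x)\}$ is finite exactly on

$$
\mathcal D=\{\lambda\ge0 \mid H(\lambda)\succeq0,\ h(\lambda)\in\mathcal R(H(\lambda))\},
$$

where it equals $\lambda\beta-h(\lambda)^\top H(\lambda)^\dagger h(\lambda)$. The following is a form of the S-lemma.

**Lemma 1** ([14], [7, Thm. 5]) *A strictly feasible QCQP (1) is bounded below if and only if $\mathcal D\neq\emptyset$. In that case $d$ attains its maximum on $\mathcal D$, and the maximum is the infimum $f_*$ of (1).*

We call a maximizer $\lambda_*$ an *optimal multiplier*, whether or not $f_*$ is attained.

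### 2.2 The pencil $M(\lambda)$

If $H$ is regular, define the rational functions

$$
x(\lambda)=-H(\lambda)^{-1}h(\lambda),\qquad \gamma(\lambda)=g(x(\lambda)),\qquad \phi(\lambda)=\lambda\beta-h(\lambda)^\top H(\lambda)^{-1}h(\lambda),
$$

with removable singularities filled in. Differentiation gives $\phi'=\gamma$ and $x'=-H^{-1}(Bx+b)$.

The trailing $2n\times2n$ block $K$ of $M$ has determinant $(-1)^n(\det H)^2$ and inverse

$$
K^{-1}=\begin{bmatrix}O&-H^{-1}\\-H^{-1}&(H^{-1})'\end{bmatrix}.
$$

Its Schur complement in $M$ is $\gamma$. This gives the identity of [2, Thm. 3],

$$
P(\lambda):=(-1)^n\det M(\lambda)=\gamma(\lambda)\,(\det H(\lambda))^2,\tag{3}
$$

and, when $\gamma\not\equiv0$,

$$
M^{-1}=\begin{bmatrix}0&0\\0&K^{-1}\end{bmatrix}+\frac{zz^\top}{\gamma},\qquad z=\begin{bmatrix}1\\x\\-x'\end{bmatrix}.\tag{4}
$$

If $Av=Bv=0$ with $v\ne0$, then $M(\lambda)$ maps both $(0,v,0)$ and $(0,0,v)$ into the first coordinate axis, so $M$ is singular. Hence $A$ and $B$ have no common null vector when $M$ is regular.

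### 2.3 The canonical form of a semidefinite pair

We use the canonical form in the proofs, but the algorithm does not compute it.

**Lemma 2** ([2, Thm. 10 and Prop. 4], based on [11]) *Suppose that $A$ and $B$ have no common null vector and that $H(\lambda_0)\succeq0$ for some $\lambda_0\ge0$. Then for some nonsingular real $W$, the pencil $W^\top H(\lambda)W$ is a direct sum of blocks of the types*

$$
\text{(I)}\ \ [1],\qquad \text{(II)}\ \ [\eta_j(\lambda-\mu_j)],\qquad \text{(III)}\ \ \begin{bmatrix}1&\lambda-\lambda_0\\\lambda-\lambda_0&0\end{bmatrix},
$$

*where $\mu_j\in\mathbb R$, $\eta_j=\pm1$ and $\eta_j(\lambda_0-\mu_j)\ge0$. In particular, $H$ is regular.*

The substitution $x\mapsto Wx$ preserves $d$, $\phi$, $\gamma$ and the inertias of $B$ and $G$, and it multiplies $P$ by a positive constant. We may therefore work in these coordinates.

## 3 Eigenvalue-based algorithm without a shift

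Suppose that $M$ is regular. List its finite eigenvalues, with algebraic multiplicity, so that

$$
\operatorname{Re}\lambda_1\ge\operatorname{Re}\lambda_2\ge\dots\ge\operatorname{Re}\lambda_N,
$$

and set $\lambda_j=-\infty$ for $j>N$.

**Definition 1** The *index* of (1) is

$$
k=\nu(B)+\nu(G)-\delta,\tag{5}
$$

where $\delta=1$ if $\operatorname{rank}G=\operatorname{rank}B$ and the leading coefficient of $P=(-1)^n\det M$ is negative, and $\delta=0$ otherwise.

The two ranks agree exactly when $g(x)=(x-x_0)^\top B(x-x_0)$ for some $x_0$, in which case we call the constraint a cone. For every other constraint, $k$ does not depend on $f$. Strict feasibility gives $\nu(G)\ge1$, and a cone has $\nu(B)=\nu(G)$. Thus $k\ge1$ in all cases.

### 3.1 Preparations

Put $\gamma_\infty=\beta-b^\top B^\dagger b$ if $b\in\mathcal R(B)$, and $\gamma_\infty=-\infty$ otherwise. Eliminating the nonsingular part of $B$ from $G$ by congruence shows that $\nu(G)=\nu(B)+\chi(\gamma_\infty<0)$, and that the ranks of $G$ and $B$ agree if and only if $\gamma_\infty=0$. Hence

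$$
k=2\nu(B)+e,\qquad e=\begin{cases}1&\text{if }\gamma_\infty<0,\\-1&\text{if }\gamma_\infty=0\text{ and }P\text{ has negative leading coefficient},\\0&\text{otherwise.}\end{cases}\tag{6}
$$

We first describe $\gamma$ relative to a point of $\mathcal D$. The range condition in the definition of $\mathcal D$ prevents a pole there, even when blocks of type III are present.

**Lemma 3** *Suppose that $A$ and $B$ have no common null vector, and let $\lambda_0\in\mathcal D$. In the notation of Lemma 2,*

$$
\gamma(\lambda)=c_0-c_1\lambda+\sum_j\frac{\eta_jw_j}{(\lambda-\mu_j)^2},\tag{7}
$$

*where $c_1\ge0$, $w_j\ge0$, and $w_j=0$ whenever $\mu_j=\lambda_0$. Moreover, $\gamma(\lambda)\to\gamma_\infty$ as $\lambda\to+\infty$. If there is no block of type III, then $d(\lambda_0)=\phi(\lambda_0)$.*

*Proof* We compute the contribution of each block to $-h^\top H^{-1}h$ and differentiate it.

A block of type I contributes $-(a_i+\lambda b_i)^2$. Its derivative is $-2a_ib_i-2b_i^2\lambda$.

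A block of type II contributes $-\eta_j(a_j+\lambda b_j)^2/(\lambda-\mu_j)$. Its derivative is

$$
-\eta_jb_j^2+\frac{\eta_jw_j}{(\lambda-\mu_j)^2},\qquad w_j=(a_j+\mu_jb_j)^2 .
$$

If $\mu_j=\lambda_0$, the range condition gives $w_j=0$. The contribution is then $-\eta_jb_j^2(\lambda-\lambda_0)$, which vanishes at $\lambda_0$, as does the corresponding term of $d(\lambda_0)$. This proves the last assertion.

For a block of type III, put $t=\lambda-\lambda_0$. By the range condition, its part of $h$ has the form $(\alpha+b_1t,\ b_2t)$. The inverse of the block is

$$
\begin{bmatrix}0&t^{-1}\\t^{-1}&-t^{-2}\end{bmatrix}.\tag{8}
$$

The contribution is therefore $b_2^2-2b_2(\alpha+b_1t)$, with derivative $-2b_1b_2$.

Adding $\beta$ to these derivatives gives (7). We have $c_1=0$ exactly when $b$ vanishes on all blocks of type I, that is, when $b\in\mathcal R(B)$. In that case the constants add up to $c_0=\beta-b^\top B^\dagger b$. □

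The next lemma counts the zeros to the right of $\lambda_0$.

**Lemma 4** *Suppose that $M$ is regular and $\lambda_0\in\mathcal D$. On the line $\operatorname{Re}\lambda=\lambda_0$, the function $\gamma$ has no pole, and no zero except possibly a simple zero at $\lambda_0$. In the half-plane $\operatorname{Re}\lambda>\lambda_0$, counting multiplicities,*

$$
\#\{\text{zeros of }\gamma\}-\#\{\text{poles of }\gamma\}=e-\chi(\gamma(\lambda_0)\le0).\tag{9}
$$

*Proof* If $\gamma$ is constant, it is nonzero by (3), and both sides of (9) vanish. Suppose that it is not constant. For real $p$ near $\lambda_0$, we have $\eta_j(p-\mu_j)>0$ whenever $w_j>0$. As in the proof of [2, Thm. 5], for real $q$,

$$
\operatorname{Im}\gamma(p+\mathrm iq)=-q\left(c_1+2\sum_{j:\,w_j>0}\frac{w_j\,|p-\mu_j|}{((p-\mu_j)^2+q^2)^2}\right).\tag{10}
$$

The expression in parentheses is positive, and at $q=0$ it equals $-\gamma'(p)$. Taking $p=\lambda_0$ and using (7) proves the first assertion.

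Now fix $p>\lambda_0$ so close to $\lambda_0$ that no zero or pole has real part in $(\lambda_0,p]$. Since $\gamma'(\lambda_0)<0$, we have $\gamma(p)<0$ if and only if $\gamma(\lambda_0)\le0$. By (10), for $q\ge0$ the number $\gamma(p+\mathrm iq)$ has a continuous argument $\vartheta(q)\in[-\pi,0]$, with

$$
\vartheta(0)=-\pi\,\chi(\gamma(\lambda_0)\le0).
$$

Write $\gamma(\lambda)\sim c\lambda^{-m}$ as $|\lambda|\to\infty$, where $c\ne0$. By (3), $c$ has the sign of the leading coefficient of $P$. Apply the argument principle to the right half-disc with center $p$, and let the radius tend to infinity. The arc contributes $-m\pi$. By conjugate symmetry, the diameter contributes $2(\vartheta(0)-\vartheta(\infty))$. The left side of (9) is therefore

$$
-\chi(\gamma(\lambda_0)\le0)+\Big(-\frac{\vartheta(\infty)}{\pi}-\frac m2\Big).
$$

It remains to show that the last term equals $e$. If $c_1>0$, then $m=-1$ and $c<0$. If $c_1=0$, then (10) is asymptotic to a negative multiple of $q^{-3}$. This forces $m\le3$, and $c<0$ if $m=3$. Also $m\ne1$ by (7). The possibilities are thus the following.

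| $m$ | sign of $c$ | $\gamma_\infty$ | $\vartheta(\infty)$ | $-\vartheta(\infty)/\pi-m/2$ |
|---|---|---|---|---|
| $-1$ | $-$ | $-\infty$ | $-\pi/2$ | $1$ |
| $0$ | $-$ | negative | $-\pi$ | $1$ |
| $0$ | $+$ | positive | $0$ | $0$ |
| $2$ | $+$ | $0$ | $-\pi$ | $0$ |
| $2$ | $-$ | $0$ | $0$ | $-1$ |
| $3$ | $-$ | $0$ | $-\pi/2$ | $-1$ |

In each row the last entry agrees with (6). □

### 3.2 Computing the Lagrange multiplier $\lambda_*$

We can now prove the main result.

**Theorem 1** *Suppose that (1) is strictly feasible and $M$ is regular. Let $k$ be the index (5), and put*

$$
\bar\lambda=\max\{0,\operatorname{Re}\lambda_k\}.\tag{11}
$$

1. *Problem (1) is bounded below if and only if $\bar\lambda\in\mathcal D$.*
2. *If it is bounded below, then $\bar\lambda$ is its unique optimal multiplier, and $f_*=d(\bar\lambda)$. Furthermore, no nonreal eigenvalue of $M$ has real part $\bar\lambda$. In particular, $\lambda_k=\bar\lambda$ whenever $\bar\lambda>0$.*

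*Proof* By Lemma 1, the first statement follows from the second. Let (1) be bounded, let $\lambda_*$ be any optimal multiplier, and apply Lemmas 2–4 with $\lambda_0=\lambda_*$.

Let $n_R$ be the number of blocks of type II with $\mu_j>\lambda_*$. Let $n_+$ and $n_-$ count those with $\mu_j=\lambda_*$ and $\eta_j=1$ or $\eta_j=-1$, respectively. Let $n_J$ be the number of blocks of type III. We have $\eta_j=-1$ if $\mu_j>\lambda_*$ and $\eta_j=1$ if $\mu_j<\lambda_*$, and each block of type III gives $B$ one negative eigenvalue. By (6),

$$
k=2(n_R+n_-+n_J)+e.\tag{12}
$$

Let $N_>$ and $N_=$ be the numbers of eigenvalues of $M$ with real part greater than and equal to $\lambda_*$. From (3) and Lemma 4,

$$
N_>=2n_R+e-\chi(\gamma(\lambda_*)\le0),\qquad N_==2(n_++n_-+2n_J)+\chi(\gamma(\lambda_*)=0),
$$

and all the eigenvalues counted by $N_=$ are equal to $\lambda_*$. Comparison with (12) gives

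$$
k-N_>=2(n_-+n_J)+\chi(\gamma(\lambda_*)\le0),\tag{13}
$$

$$
N_>+N_=-k=2(n_++n_J)-\chi(\gamma(\lambda_*)<0).\tag{14}
$$

We claim that (13) is positive. Otherwise $n_-=n_J=0$ and $\gamma(\lambda_*)>0$. Then $H(\lambda)\succ0$ for $\lambda$ slightly larger than $\lambda_*$, so $d=\phi$ at these points. Also $d(\lambda_*)=\phi(\lambda_*)$ by Lemma 3. Since $\phi'(\lambda_*)>0$, this contradicts the optimality of $\lambda_*$. Thus $N_><k$, which means that $\operatorname{Re}\lambda_k\le\lambda_*$. If $\lambda_*=0$, we conclude that $\bar\lambda=\lambda_*$.

Suppose that $\lambda_*>0$. If (14) were negative, we would have $n_+=n_J=0$ and $\gamma(\lambda_*)<0$. The same argument would give $d(\lambda)>d(\lambda_*)$ for positive $\lambda$ slightly smaller than $\lambda_*$, again a contradiction. Hence $N_><k\le N_>+N_=$, and $\lambda_k=\lambda_*$.

In both cases $\lambda_*=\bar\lambda$. Since $\lambda_*$ was an arbitrary optimal multiplier, uniqueness follows as well. □

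### 3.3 When $M(\lambda)$ is singular

A common null space of $A$ and $B$ is treated as in [2, Sect. 5.3.1]. Let the columns of $Z$ span it. Every $\lambda\in\mathcal D$ satisfies

$$
Z^\top a+\lambda Z^\top b=0.\tag{15}
$$

If (15) has no solution, then (1) is unbounded. If it has exactly one, that number is the only candidate for $\lambda_*$. Otherwise $Z^\top a=Z^\top b=0$, so $f$ and $g$ are constant along $\mathcal R(Z)$ and these variables can be deleted. The remaining singular cases are covered by the following result.

**Proposition 1** *Suppose that (1) is strictly feasible, $A$ and $B$ have no common null vector, and $M$ is singular.*

1. *If $H$ is singular, then (1) is unbounded.*
2. *If $H$ is regular, then every point of $\mathcal D$ is an optimal multiplier of (1). Replacing $\beta$ by $\beta-1$ gives a strictly feasible problem with a regular pencil and the same set $\mathcal D$.*

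*Proof* The first statement follows from Lemmas 1 and 2. In the second case, $\gamma\equiv0$ by (3). The modified problem has $\gamma\equiv-1$, so its pencil is regular. It is strictly feasible, and $\mathcal D$ does not depend on $\beta$.

It remains to show that the original $d$ is constant on $\mathcal D$. We may assume that $\mathcal D$ has at least two points. A block of type III is semidefinite at only one point, so no such block occurs for any $\lambda_0\in\mathcal D$. Lemma 3 gives $d=\phi$ on $\mathcal D$, and $\phi'=\gamma\equiv0$. □

### 3.4 Obtaining the solution $x_*$

Once $\lambda_*$ is known, the recovery of a solution is standard [2,7,12]. Put $w=-H(\lambda_*)^\dagger h(\lambda_*)$, and let the columns of $V$ span $\mathcal N(H(\lambda_*))$. For all $x$,

$$
f(x)-f_*=(x-w)^\top H(\lambda_*)(x-w)-\lambda_*g(x).
$$

The solutions are therefore the points $w+Vu$ at which $\psi(u):=g(w+Vu)$ satisfies

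$$
\psi(u)\le0,\qquad \lambda_*\psi(u)=0.\tag{16}
$$

If $u=0$ fails (16), we minimize the unconstrained quadratic $\psi(0)\psi(u)$. If its infimum is positive, then (16) has no solution and $f_*$ is not attained. Otherwise we obtain $u_0$ with $\psi(0)\psi(u_0)\le0$, because a quadratic that is bounded below attains its minimum. A root $t\in[0,1]$ of $\psi(tu_0)=0$ then gives $x_*=w+tVu_0$.

**Algorithm 3.1** Solve a strictly feasible QCQP (1)

1. Solve (15). If there is no solution, report "unbounded" and stop. If there is exactly one, call it $\bar\lambda$ and go to step 4. Otherwise delete the common null space.
2. If $H$ is singular, report "unbounded" and stop. If $M$ is singular, use $\beta-1$ in place of $\beta$ in step 3 only.
3. Compute $k$ by (5) and $\bar\lambda$ by (11).
4. If $\bar\lambda\notin\mathcal D$, report "unbounded" and stop. Otherwise set $\lambda_*=\bar\lambda$ and $f_*=d(\bar\lambda)$.
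5. Use (16) to return $x_*$ or to report "not attained".

### 3.5 Complexity

We assume exact rank decisions and, as is customary, count a dense eigenvalue problem as $O(n^3)$ operations. The sign needed in Definition 1 is the sign of $P$ at any real point to the right of the spectrum. Algorithm 3.1 thus uses a bounded number of standard matrix decompositions, and costs $O(n^3)$ for every strictly feasible input. It has no outer iteration.

If $B$ and $G$ are nonsingular, step 3 becomes a standard eigenvalue problem. Translate $x$ so that $b=0$, which changes neither $\gamma$ nor $\lambda_*$. Then $\beta\neq0$, and the Schur complement of $\beta$ in $M(\lambda)$ is

$$
\begin{bmatrix}O&B\\B&O\end{bmatrix}(T-\lambda I),\qquad T=\begin{bmatrix}-B^{-1}A&-\beta^{-1}B^{-1}aa^\top\\ I&-B^{-1}A\end{bmatrix}.\tag{17}
$$

The $\lambda_j$ are the $2n$ eigenvalues of $T$, and $k=2\nu(B)+\chi(\beta<0)$. When $B$ has few negative or few positive eigenvalues, only a few eigenvalues at one end of the spectrum are needed. Applying $T$ requires only products with $A$ and solves with $B$.

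## 4 Examples and accuracy

### 4.1 Examples

In the following four problems, $A=\operatorname{diag}(-1,3)$, $B=\operatorname{diag}(1,-1)$ and $b=0$. All entries are exact and follow from (3).

| $a^\top$ | $\beta$ | $\lambda_1,\lambda_2,\dots$ | $k$ | $\lambda_*$ | $x_*^\top$ |
|---|---|---|---|---|---|
| $(\sqrt5,2)$ | $-1$ | $(7\pm\mathrm i\sqrt{15})/2,\ 2,\ -1$ | $3$ | $2$ | $(-\sqrt5,-2)$ |
| $(0,0)$ | $-1$ | $3,3,1,1$ | $3$ | $1$ | $(\pm1,0)$ |
| $(0,0)$ | $1$ | $3,3,1,1$ | $2$ | $3$ | $(0,\pm1)$ |
| $(1,1)$ | $0$ | $2$ | $1$ | $2$ | $(-1,-1)$ |

The second and third are hard cases, meaning that $H(\lambda_*)$ is singular. They have the same spectrum, and the index distinguishes them. In the fourth, $P(\lambda)=8-4\lambda$, and the correction $\delta=1$ is needed.

For a problem with no shift, take $f=x_1^2+2x_1x_2$ and $g=1-2x_1x_2$. Here $P(\lambda)=(\lambda-1)^4$ and $k=2$. Theorem 1 gives $\lambda_*=1$ and $f_*=1$, and (16) shows that the infimum is not attained.

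### 4.2 Sensitivity of the multiplier

The canonical form can change discontinuously under small errors. The selection rule (11) is Hölder continuous, with an exponent that does not depend on $n$.

**Theorem 2** *Suppose that (1) is strictly feasible and bounded, and that $B$ and $G$ are nonsingular. Let $\bar\lambda(E)$ be the result of applying (11), with the same $k$, to the eigenvalues of $T+E$. Then, as $E\to0$,*

$$
|\bar\lambda(E)-\lambda_*|=O(\|E\|^{1/5}),
$$

*with a constant that depends on the instance. The exponent can be taken to be $1/2$ if $H(\lambda)\succ0$ for some $\lambda$, and $1$ if $H(\lambda_*)\succ0$.*

*Proof* We bound the order of the pole of (4) at $\lambda_*$. By Lemma 2 and (8), $H^{-1}$ has a pole of order at most $2$, so $K^{-1}$ has one of order at most $3$. The form of $h$ found in the proof of Lemma 3 shows that $x$ has at most a simple pole, so $z$ has a pole of order at most $2$. By Lemma 4, $1/\gamma$ has at most a simple pole. Hence $M^{-1}$ has a pole of order at most $\ell=5$.

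If $H(\lambda)\succ0$ for some $\lambda$, there is no block of type III. Then $x$ is analytic at $\lambda_*$ and $H^{-1}$ has at most a simple pole, so we can take $\ell=2$. If $H(\lambda_*)\succ0$, we can take $\ell=1$.

The inverse of the Schur complement in (17) is the trailing block of $M^{-1}$. Therefore $\|(T-\lambda I)^{-1}\|=O(|\lambda-\lambda_*|^{-\ell})$ near $\lambda_*$. An eigenvalue $\lambda$ of $T+E$ that is not an eigenvalue of $T$ satisfies $\|(T-\lambda I)^{-1}\|\,\|E\|\ge1$. The eigenvalues that tend to $\lambda_*$ are thus within $O(\|E\|^{1/\ell})$ of it.

If $\operatorname{Re}\lambda_k<0$, then $\bar\lambda(E)=0=\lambda_*$ for small $E$. Otherwise Theorem 1 shows that $\lambda_k=\lambda_*$, and that every eigenvalue different from $\lambda_*$ has a different real part. The $k$th eigenvalue of $T+E$ is then one of those that tend to $\lambda_*$. □

The theorem concerns the multiplier only. Boundedness itself can be destroyed by an arbitrarily small change of the data.

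## 5 A lower bound for rational formulations

We now show that the growth of $k$ with the inertia is not a defect of the particular pencil (2). Fix

$$
g(x)=x^\top Jx-1,\qquad J=\operatorname{diag}(I_{n-\nu},-I_\nu),\qquad s=\min\{\nu,n-\nu\}\ge3.
$$

An instance is a pair $(A,a)$. We call it *easy* if $P$ has a root $\lambda_*>0$ with $H(\lambda_*)\succ0$. This root is then the optimal multiplier. By Theorem 1 it is number $2\nu+1$ among $2n$ eigenvalues, so at most $2s$ eigenvalues precede it from the nearer end.

### 5.1 Rational formulations

Let $\mathbb K=\mathbb R(A,a)$ be the field of rational functions of the instance.

**Definition 2** A *rational formulation* consists of a regular pencil $N_0+\xi N_1$ over $\mathbb K$, of any size, and polynomials $r,\rho\in\mathbb K[t]$ with the following property. On some nonempty open set of easy instances, $\xi_*=r(\lambda_*)$ is an eigenvalue of the pencil and $\lambda_*=\rho(\xi_*)$.

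The formulation may depend on $n$ and $\nu$. The pencil (2), with $r=\rho=t$, is an example. Since $\lambda_*$ is algebraic over $\mathbb K$, allowing rational functions $r$ and $\rho$ would add nothing. The definition therefore includes Möbius transformations with coefficients rational in the data.

**Theorem 3** *For every rational formulation, there is a nonempty open set of easy instances on which the pencil is regular, has the eigenvalue $\xi_*=r(\lambda_*)$, and has at least $\lfloor(s+1)/4\rfloor$ distinct finite eigenvalues with $\operatorname{Re}\xi>\xi_*$. The same holds, on suitable open sets, with $\operatorname{Re}\xi<\xi_*$ or with $|\xi|>|\xi_*|$ in place of this inequality.*

In particular, for $s\geq3$ no rational formulation makes the relevant eigenvalue always rightmost, always leftmost or always dominant. The proof uses two auxiliary results.

**Lemma 5** *The polynomial $P$ is irreducible in $\mathbb K[\lambda]$.*

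*Proof* By (3), $P=a^\top Ca-(\det H)^2$, where $C=\operatorname{adj}(H)\,J\operatorname{adj}(H)$. Over $\mathbb R(A,\lambda)$ this is a quadratic in $a$ whose homogenization has rank $n+1\ge3$, so it is irreducible.

A nontrivial factorization in $\mathbb R[A,a,\lambda]$ would therefore have a factor independent of $a$, dividing both $(\det H)^2$ and every entry of $C$. The determinant of a generic symmetric matrix is irreducible, so $\det H$ would divide every entry of $C$. But $C\ne O$ at $H=\operatorname{diag}(0,1,\dots,1)$. Gauss's lemma completes the proof. □

**Proposition 2** *Let $r\in\mathbb K[\lambda]$ take no value at more than two roots of $P$ in an algebraic closure of $\mathbb K$. Then, on a nonempty open set of easy instances, at least $\lfloor(s+1)/4\rfloor$ distinct roots of $P$ satisfy $\operatorname{Re}r(\lambda)>r(\lambda_*)$.*

*Proof (for Theorem 3)* Each of $\det(N_0+r(\lambda)N_1)$ and $\rho(r(\lambda))-\lambda$ shares a root with $P$ on an open set of instances, and so is not coprime to $P$ in $\mathbb K[\lambda]$. By Lemma 5, $P$ divides both. Thus $r$ maps the roots of $P$ injectively to eigenvalues of the pencil. This holds over $\mathbb K$, and also for all instances outside a hypersurface, which we enlarge so that the pencil is defined and regular off it.

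Apply Proposition 2 to $r$, $-r$ and $r^2$, and remove the hypersurface from the resulting open sets. For the last case, note that $|\xi|^2\ge\operatorname{Re}(\xi^2)$ and that $\xi_*$ is real. □

### 5.2 An instance with many orderings

To prove Proposition 2 we construct one instance over a field that can be ordered in many ways. Its roots do not depend on the ordering, but the optimal root does. Using such families of orderings, called fans, as obstructions to polynomial separation is an established technique in real algebraic geometry, due largely to Bröcker; see [3].

Let $F$ be the field generated over $\mathbb R$ by indeterminates $\mu_1,\dots,\mu_s$ and by independent indeterminates filling a symmetric matrix $A_1$ and a vector $a_1$. Form the fields of iterated Laurent series

$$
L_0=F((\epsilon_1))\cdots((\epsilon_s)),\qquad L=L_0((\kappa)).
$$

A nonzero element of $L$ has a leading term $c\,\epsilon_1^{\alpha_1}\cdots\epsilon_s^{\alpha_s}\kappa^{\alpha_0}$ with $c\in F\setminus\{0\}$. It is found by taking the lowest power of $\kappa$, then of $\epsilon_s$, and so on.

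Choose an ordering of $F$, choose any signs for the $\epsilon_i$, and take $\kappa>0$. Giving each element the sign of its leading term defines an ordering of $L$. The $\epsilon_i$ are infinitesimal relative to $F$, and $\kappa$ is infinitesimal relative to $L_0$. If two elements have different leading monomials, one *dominates* the other, meaning that their ratio is infinitely large in absolute value. Which one dominates does not depend on the choices made.

**The instance.** Pair $s$ positive coordinates of $J$ with $s$ negative ones. In the $j$th pair, substitute $x_++x_-=\epsilon_j(y_j+z_j)$ and $x_+-x_-=y_j-z_j$. Calling the unpaired coordinates $\omega_l$, we get

$$
g=\sum_{j=1}^s\epsilon_j(y_j^2-z_j^2)+\sum_l\pm\omega_l^2-1.
$$

Let $(A_0,a_0)$ be the coefficients, in the original variables, of

$$
f_0=\sum_{j=1}^s\big(-\epsilon_j\mu_jy_j^2+2\epsilon_jy_j+z_j^2\big)+\epsilon_1^{-2}\sum_l\omega_l^2.
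$$

Our instance is

$$
(A,a)=(A_0+\kappa A_1,\ a_0+\kappa a_1).\tag{18}
$$

Its coordinates are algebraically independent over $\mathbb R$, so it defines an embedding of $\mathbb K$ in $L$.

**Its roots.** For $\kappa=0$, the pencil $H(\lambda)$ is diagonal in the new variables, with entries

$$
\epsilon_i(\lambda-\mu_i),\qquad 1-\epsilon_i\lambda,\qquad \epsilon_1^{-2}\pm\lambda,\tag{19}
$$

and $\gamma(\lambda)=\sum_i\epsilon_i(\lambda-\mu_i)^{-2}-1$. With $\lambda=\mu_j+t\sqrt{\epsilon_j}$, the equation $\gamma=0$ reads

$$
t^{-2}-1+\sum_{i\ne j}\frac{\epsilon_i}{(\mu_j-\mu_i+t\sqrt{\epsilon_j})^2}=0.
$$

By Hensel's lemma, it has a simple solution $t=1+\cdots$, a power series over $F$ in $\sqrt{\epsilon_j}$ and the other $\epsilon_i$. The entries (19) do not vanish there, so we obtain a simple root of $P|_{\kappa=0}$ in $L_0(\sqrt{\epsilon_j})$.

A second application of Hensel's lemma, now in $\kappa$, lifts this to a root $\lambda_j^+\in L(\sqrt{\epsilon_j})$ of $P$ for the instance (18). Let $\lambda_j^-$ be its conjugate over $L$. The $2s$ roots $\lambda_j^\pm$ are distinct, and

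$$
r(\lambda_j^\pm)=u_j\pm v_j\sqrt{\epsilon_j}\qquad\text{with }u_j,v_j\in L.\tag{20}
$$

**The orderings.** For each permutation $\sigma$ of $\{1,\dots,s\}$, fix an ordering of $F$ with $0<\mu_{\sigma(1)}<\dots<\mu_{\sigma(s)}$. One is obtained by adjoining the indeterminates successively, each larger than the whole preceding field. For each $j$, extend it to an ordering $\mathcal O_{\sigma,j}$ of $L$ by requiring

$$
\epsilon_i>0\iff\mu_i\le\mu_j.
$$

Let $R$ be the real closure of this ordered field. We interpret $\sqrt{\epsilon_i}$ in $R(\mathrm i)$ as positive if $\epsilon_i>0$, and as purely imaginary otherwise.

In $\mathcal O_{\sigma,j}$, the root $\mu_j+t\sqrt{\epsilon_j}$ exceeds $\mu_j$ by a positive infinitesimal, so all entries (19) are positive there. The terms involving $\kappa$ cannot change the signs of the leading principal minors. Consequently,

$$
\lambda_j^+>0\quad\text{and}\quad H(\lambda_j^+)\succ0\qquad\text{in }\mathcal O_{\sigma,j}.\tag{21}
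$$

### 5.3 Counting the roots ahead of the optimal one

*Proof (for Proposition 2)* For $i\ne j$, let $C_\sigma(i,j)\in\{0,1,2\}$ be the number of roots $\lambda_i^\pm$ with $\operatorname{Re}r(\lambda_i^\pm)>r(\lambda_j^+)$ in the ordering $\mathcal O_{\sigma,j}$. Choose $\sigma$ uniformly at random. We show that

$$
\mathbb E\,[C_\sigma(i,j)+C_\sigma(j,i)]\ge\tfrac12\tag{22}
$$

for all but at most $s-1$ pairs $\{i,j\}$.

Consider the three elements $(u_i-u_j)^2$, $v_i^2\epsilon_i$ and $v_j^2\epsilon_j$. They are not all zero, since otherwise $r$ would take one value at four roots. The nonzero ones have different leading monomials, because their exponent vectors differ modulo $2$. Hence one of them dominates the others in every ordering.

*Case 1: $v_i^2\epsilon_i$ dominates.* With probability $1/2$ we have $\mu_i<\mu_j$. Then $\epsilon_i>0$ in $\mathcal O_{\sigma,j}$, and by (20) one of $r(\lambda_i^\pm)$ exceeds $r(\lambda_j^+)$. This gives (22). The case in which $v_j^2\epsilon_j$ dominates is symmetric.

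*Case 2: $(u_i-u_j)^2$ dominates.* Let $S$ be the set of indices $l$ for which $\epsilon_l$ has an odd exponent in the leading monomial of $u_i-u_j$. This set does not depend on $\sigma$. Let $X$ be the number of $l\in S$ with

$$
\min\{\mu_i,\mu_j\}<\mu_l\le\max\{\mu_i,\mu_j\}.
$$

These are the $l\in S$ for which $\epsilon_l$ has opposite signs in $\mathcal O_{\sigma,i}$ and $\mathcal O_{\sigma,j}$. If $X$ is even, then $u_i-u_j$ has the same sign in both orderings. A positive sign gives $C_\sigma(i,j)=2$, and a negative sign gives $C_\sigma(j,i)=2$. Thus (22) holds if $X$ is even with probability at least $1/3$.

Put $q=|S\setminus\{i,j\}|$, and suppose first that $q\ge1$. Let $Y$ count the $l\in S$ with $\mu_l$ strictly between $\mu_i$ and $\mu_j$. It is independent of which of $\mu_i,\mu_j$ is larger, and hence of $X-Y$. Its distribution is

$$
\Pr(Y=y)=\frac{2(q+1-y)}{(q+1)(q+2)},\qquad 0\le y\le q.
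$$

Therefore

$$
\Pr(Y\text{ even})\ge\Pr(Y\text{ odd})=\frac{2\lfloor(q+1)^2/4\rfloor}{(q+1)(q+2)}\ge\frac13,
$$

and (22) follows. If $q=0$ and $S\ne\{i,j\}$, then $X$ is even with probability at least $1/2$, and (22) follows again.

The remaining pairs are those in Case 2 with $S=\{i,j\}$. Regard them as the edges of a graph on $\{1,\dots,s\}$. Different edges give differences $u_i-u_j$ with different leading monomials. Around a cycle these differences would sum to zero, which is impossible because one of them dominates the rest. The graph is thus a forest, and has at most $s-1$ edges.

Summing (22) over the other pairs gives

$$
\mathbb E\sum_j\sum_{i\ne j}C_\sigma(i,j)\ge\frac12\left(\binom s2-(s-1)\right)=\frac{(s-1)(s-2)}4>\frac{s(s-3)}4.
$$

For some $\sigma$ and $j$, the integer $\sum_{i\ne j}C_\sigma(i,j)$ therefore exceeds $(s-3)/4$, and so is at least $\lfloor(s+1)/4\rfloor$. Let $R$ be the real closure for this ordering.

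It remains to return to real instances. Let $\mathcal S$ be the set of easy instances at which the coefficients of $r$ are defined and at least $\lfloor(s+1)/4\rfloor$ distinct roots satisfy $\operatorname{Re}r(\lambda)>r(\lambda_*)$. This set is semialgebraic. If it had empty interior, some nonzero real polynomial would vanish on it. By the Tarski–Seidenberg transfer principle [4, Ch. 5], that polynomial would also vanish at every instance over $R$ that satisfies the conditions defining $\mathcal S$. By (21) and the count above, (18) is such an instance. Its coordinates are algebraically independent over $\mathbb R$, a contradiction. □

## 6 Conclusion and discussion

For a strictly feasible, bounded QCQP with a regular pencil, a positive optimal multiplier occupies a position in the spectrum that is fixed by the inertia of the constraint, with one extra sign for cones. This removes the shift and the definiteness assumption from the reduction in [2], and gives one formula for easy, hard and unattained cases. For hyperboloid constraints, the depth of that position has the optimal order $s$ among rational formulations.

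Several questions remain. The bounds $\lfloor(s+1)/4\rfloor$ and $2s$ differ by a constant factor, and the lower bound says nothing for $s\le2$. Theorem 3 also does not cover eigenvalues that combine several roots of $P$, such as those of compound matrices. We do not know whether a pencil of that kind can be both extremal and of polynomial size. Finally, we have not tested Algorithm 3.1 in floating-point arithmetic. For large sparse problems with large $s$, it requires an interior eigenvalue, and the method of [2] may be preferable when a shift is already available.
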